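\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\moff}{M_{\mathrm{offdiag}}}
\newcommand{\mdiag}{M_{\mathrm{diag}}}
\newcommand{\tmax}{t_{\mathrm{max}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Fast Subtraction-Free Rate Constant Matrix Contraction\\ without Lazy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hemmi, Iwata, and Oki (2024) showed that the greedy step of the rate constant matrix contraction (RCMC) method can be made both fast and free of catastrophic cancellation. Their construction combines lazy evaluation, a compressed Laplacian for each candidate state, and a heuristic that admits selected subtractions.

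We give a simpler proof of this guarantee by means of a different algorithm, which uses the end time of the simulation from the first iteration. A state whose rate falls below the stopping threshold can never be selected, so we add its Cholesky row to a single pooled row and do not update it again. The algorithm never subtracts. In the unit-cost model with exact arithmetic, it meets their running-time bounds on every input, with one term removed. To select $k$ out of $n$ states for a matrix $K$, it needs $\Ord(k^2n+kn\log n+\nnz(K))$ time in the worst case, whereas their worst-case bound has order $k^3n$.

The proof does not need their relative-error theorem for subtractions. We show that this theorem is false as stated, by a second-order term, and give a sharp replacement.
\end{abstract}

\section{Introduction}

\subsection{Background}
First-order kinetics on a set $V$ of $n$ states is governed by the equation $\dot x(t)=Kx(t)$. The \emph{rate constant matrix} $K$ has non-negative off-diagonal entries and zero column sums, and it satisfies $K_{uv}\pi_v=K_{vu}\pi_u$ for a positive vector $\pi$. In chemical applications its entries can span hundreds of orders of magnitude, so a single subtraction of nearby numbers can ruin a computation.

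The RCMC method of Sumiya et al.~\cite{Sumiya}, put in matrix form by Iwata, Oki, and Sakaue~\cite{IOS}, approximates $x(t)$ up to a given time $\tmax$. Its Step~1 greedily eliminates the fastest state until all remaining rates are below $1/\tmax$. Its Step~2 computes approximate solutions from the resulting factorization. Step~1 is a pivoted Cholesky decomposition of a graph Laplacian. Its direct implementation, \textsc{Greedy}, avoids cancellation and takes $\Theta(kn^2)$ time for $k$ eliminations.

Chen, Zhang, and Zhou~\cite{CZZ} obtained $\Theta(k^2n)$ time for such greedy selections by computing only the Cholesky factor. Hemmi et al.~\cite{HOSFI} added the lazy evaluation of Minoux~\cite{Minoux} to obtain \textsc{LazyFastGreedy}. Both algorithms update diagonal entries by subtraction, and both fail on chemical data~\cite{HIO}.

\subsection{Aim of This Paper}
The main result of Hemmi, Iwata, and Oki~\cite[Theorems~4.3 and~5.3]{HIO} is that Step~1 can be performed without catastrophic cancellation in time
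\begin{equation}\label{eq:known}
  \Theta\bigl(\moff+\mdiag+\nnz(K)\bigr)+\Ord\Bigl(\sum_{j=1}^{k+1}jc_j\log n\Bigr).
\end{equation}
Here $\nnz(K)$ counts the non-zero entries of $K$, and $c_j$ counts the candidates that lazy evaluation examines in iteration $j$. The term $\moff$ is the inner-product work of \textsc{LazyFastGreedy}, and $\mdiag$ is the additional work spent on stability. We aim at a shorter proof of this guarantee, which we have not seen proved elsewhere.

The difficulty in~\cite{HIO} is that the diagonal entry of a candidate is recovered from the sum of the Cholesky rows of all other remaining states. Passing to the next candidate removes a row from this sum. \textsc{StableLazyFastGreedy} therefore recomputes the sum for each candidate. \textsc{RelaxedStableLazyFastGreedy} saves part of this work by subtracting whenever an error estimate permits it.

\subsection{Our Contributions}
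Our observation is that lazy evaluation is unnecessary, because the threshold $1/\tmax$ is part of the input. We update every state whose rate is still at or above the threshold, and we represent all the others by the sum of their rows. This pool only gains members, so additions suffice to maintain it. We call the algorithm \textsc{PooledGreedy}.

To compare it with~\eqref{eq:known}, we note that lazy evaluation cannot stop before it has seen each unselected state fall below the threshold. Hence it must eventually compute every row entry that we compute for an individual state, apart from at most one entry per state. This gives~\eqref{eq:known} as an upper bound \emph{without the term $\mdiag$} (Theorem~\ref{thm:main}); see Table~\ref{tbl:time}. The proof consists of one elimination identity, one loop invariant, and this comparison. It uses no priority queue, no compression for individual candidates, no tolerance parameter, and no analysis of subtraction errors.

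\begin{table}[t]
\centering\small
\begin{tabular}{lccc}\toprule
Method & Lazy best & Lazy worst & Subtractions\\\midrule
\textsc{Greedy}~\cite{IOS} & $kn^2$ & $kn^2$ & none\\
\textsc{LazyFastGreedy}~\cite{HOSFI} & $k^3$ & $k^2n$ & uncontrolled\\
\textsc{StableLazyFastGreedy}~\cite{HIO} & $k^3$ & $k^3n$ & none\\
\textsc{RelaxedStableLazyFastGreedy}~\cite{HIO} & $k^3$ & $k^2n$ to $k^3n$ & controlled\\
\textsc{PooledGreedy} & $k^3$ & $k^2n$ & none\\\bottomrule
\end{tabular}
\caption{Orders of the running-time bounds on inputs where lazy evaluation works best and worst. Logarithmic factors and the additive term $\nnz(K)$ are omitted. The last column refers to subtractions of numbers of equal sign.}\label{tbl:time}
\end{table}

Several ingredients come from earlier work. Recovering diagonal entries from off-diagonal sums goes back to Grassmann, Taksar, and Heyman~\cite{GTH}; see also~\cite{AXY,INP}. Aggregated Cholesky rows, the identities in Lemma~\ref{lem:id}(2)--(3), and the use of segment trees appear in~\cite{HIO}. We prove the facts that we need about them. Folkestad, Kj{\o}nstad, and Koch~\cite{FKK} discard rows whose diagonal entry is below the stopping threshold, in a pivoted Cholesky algorithm that does subtract. What we add is the pooling of these rows, which removes the subtractions, and the comparison with lazy evaluation on each input.

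\subsection{Organization}
Section~\ref{sec:prelim} defines Step~1 and the parameters in~\eqref{eq:known}. Section~\ref{sec:alg} presents \textsc{PooledGreedy} and proves the main theorem. Section~\ref{sec:error}, which is independent of the rest, corrects the error estimate~\cite[Theorem~5.1]{HIO}. Section~\ref{sec:conclusion} concludes.

\section{RCMC Method and Lazy Evaluation}\label{sec:prelim}

\paragraph{Notations.}
The input consists of $K$, stored as sorted sparse columns, together with $\pi$ and $\tmax>0$. We assume $n\ge2$ and, as in~\cite{HIO}, $\nnz(K)=\Omega(n)$. Put $\theta=1/\tmax$, $w_{vv}=0$, and $w_{uv}=K_{uv}\pi_v=w_{vu}\ge0$ for $u\ne v$. For $X\subseteq V$, write $w(X,v)=\sum_{u\in X}w_{uv}$. The Laplacian $L=-K\operatorname{Diag}(\pi)$ is symmetric, has off-diagonal entries $-w_{uv}$, and has zero column sums.

Outputs and running times refer to exact arithmetic with unit-cost operations. An algorithm is \emph{subtraction-free} if its only operations on real data are additions, multiplications, divisions, square roots, and comparisons of non-negative numbers. Such an algorithm meets the stability criterion of~\cite{HIO}, which is the absence of catastrophic cancellation.

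\subsection{Step 1 of the RCMC Method}
\textsc{Greedy} starts with $T^{(0)}=V$ and $L^{(0)}=L$. For $v\in T^{(j)}$, let $d_v^{(j)}=L^{(j)}_{vv}$, and call $\rho_v^{(j)}=d_v^{(j)}/\pi_v$ the \emph{rate} of $v$. Iteration $j$ takes the state $s\in T^{(j-1)}$ with the largest rate $\rho_s^{(j-1)}$. All algorithms below break ties by the same fixed order on $V$. If $\rho_s^{(j-1)}<\theta$, then \textsc{Greedy} stops with $k=j-1$. Otherwise it sets $s^{(j)}=s$, $T^{(j)}=T^{(j-1)}\setminus\{s\}$, and
\begin{equation}\label{eq:elim}
  \gamma_j=\sqrt{d_s^{(j-1)}},\qquad
  g_{uj}=-\frac{L^{(j-1)}_{us}}{\gamma_j},\qquad
  L^{(j)}_{uv}=L^{(j-1)}_{uv}-g_{uj}g_{vj}\qquad(u,v\in T^{(j)}).
\end{equation}
The contracted rate constant matrices of the RCMC method are $K^{(j)}_{uv}=-L^{(j)}_{uv}/\pi_v$.

Write $g_u^{(j)}=(g_{u1},\dots,g_{uj})$ for the \emph{row} of $u\in T^{(j)}$, which is the empty vector if $j=0$. The task of Step~1 is to return $k$ and, for $j=1,\dots,k$, the state $s=s^{(j)}$, the number $\gamma_j$, and the row $g_s^{(j-1)}$. Up to the sign of the off-diagonal entries, these numbers form the Cholesky factor of $L$ restricted to the selected states, which is the factorization that Step~2 uses.

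For $X\subseteq T^{(j)}$, put $g_{Xj}=\sum_{u\in X}g_{uj}$ and $g_X^{(j)}=\sum_{u\in X}g_u^{(j)}$.

\begin{lemma}\label{lem:id}
The following hold.
\begin{enumerate}
\item[(1)] For $1\le j\le k$ and $v\in T^{(j)}$, we have $\rho_v^{(j)}\le\rho_v^{(j-1)}$.
\item[(2)] For $1\le j\le k$, $s=s^{(j)}$, and $X\subseteq T^{(j)}$, we have
$g_{Xj}=\bigl(w(X,s)+\ip{g_X^{(j-1)}}{g_s^{(j-1)}}\bigr)/\gamma_j$.
\item[(3)] For $0\le j\le k$, $v\in T^{(j)}$, and $X=T^{(j)}\setminus\{v\}$, we have
$d_v^{(j)}=w(X,v)+\ip{g_X^{(j)}}{g_v^{(j)}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $u=v$ in~\eqref{eq:elim} gives (1). Telescoping~\eqref{eq:elim} and summing over $u\in X$, we obtain
\begin{equation}\label{eq:sum}
  -\sum_{u\in X}L^{(j)}_{uv}=w(X,v)+\ip{g_X^{(j)}}{g_v^{(j)}}
  \qquad\bigl(v\in T^{(j)},\ X\subseteq T^{(j)}\setminus\{v\}\bigr).
\end{equation}
Claim (2) is~\eqref{eq:sum} at level $j-1$ with $v=s$. Claim (3) follows from~\eqref{eq:sum} once we know that $L^{(j)}$ has zero column sums. If $L^{(j-1)}$ has this property, then $\sum_{u\in T^{(j)}}g_{uj}=\gamma_j$. Hence column $v$ of $L^{(j)}$ sums to $-L^{(j-1)}_{sv}-\gamma_jg_{vj}=0$, and induction completes the proof.
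\end{proof}

In particular, a sole remaining state has rate zero, so $k<n$.

\subsection{Parameters of Lazy Evaluation}
We need lazy evaluation only to define the parameters in~\eqref{eq:known}. It stores a possibly outdated rate $\rho_v^{(b_v)}$ for each state, starting with $b_v=0$. In iteration $j$, it takes the state $u\in T^{(j-1)}$ with the largest stored rate and \emph{refreshes} it, so that $b_u$ becomes $j-1$. This is repeated until the state just refreshed still has the largest stored rate. The run stops if that rate is below $\theta$, and otherwise selects that state. By Lemma~\ref{lem:id}(1), stored rates are upper bounds on current rates, so the selected states are those of \textsc{Greedy}.

Let $c_j$ be the number of refreshes in iteration $j$. From now on, $b_v$ denotes its final value. Following~\cite{HIO}, define
\[
  \moff=\frac12\sum_{v\in V}b_v(b_v-1).
\]
Lazy evaluation \emph{works best} if $c_j=1$ for all $j$, and \emph{works worst} if $c_j=n-j+1$ for all $j\ge2$.

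\section{Pooling the Slow States}\label{sec:alg}

\subsection{PooledGreedy}
Call a state \emph{active} in iteration $j$ if it belongs to
\[
  A_j=\{v\in T^{(j-1)}\mid \rho_v^{(j-1)}\ge\theta\}.
\]
Lemma~\ref{lem:id}(1) gives $A_1\supseteq A_2\supseteq\dots\supseteq A_{k+1}=\varnothing$. Algorithm~\ref{alg:pool} keeps a row $g_v$ for each state in a set $A$, and a single row $r$ for the pool $R$ of all other remaining states.

Two kinds of sums must be formed without subtraction. For the first, we store the non-zero weights $w_{uv}$ of each column $v$ at the leaves of a balanced binary tree (a segment tree), in which each inner node holds the sum of its children. Let $\sigma_v$ be the value at the root, or $0$ if the column is empty. To \emph{erase} $w_{uv}$, we set its leaf to zero, if it has one, and recompute the ancestors of that leaf. This takes $\Ord(\log n)$ time.

For the second, list $A$ in any order. Each sum $\sum_{u\in A\setminus\{v\}}g_u$ is a prefix sum plus a suffix sum of this list, so all of them together take $\Ord(|A|)$ vector additions.

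\begin{algorithm}[t]
\caption{\textsc{PooledGreedy}}\label{alg:pool}
\begin{algorithmic}[1]
\State $A\gets V$, $R\gets\varnothing$; let $r$ and all $g_v$ be empty vectors; build the trees
\For{$j=1,2,\dots$}
  \State $d_v\gets\sigma_v+\ip{r+\sum_{u\in A\setminus\{v\}}g_u}{g_v}$ for all $v\in A$\label{l:diag}
  \State for each $v\in A$ with $d_v/\pi_v<\theta$, move $v$ from $A$ to $R$ and set $r\gets r+g_v$\label{l:pool}
  \State \textbf{if} $A=\varnothing$ \textbf{then} stop with $k=j-1$\label{l:stop}
  \State remove from $A$ the state $s$ maximizing $d_s/\pi_s$; set $\gamma_j\gets\sqrt{d_s}$; output $(s,\gamma_j,g_s)$\label{l:pick}
  \State append $\bigl(w(R,s)+\ip{r}{g_s}\bigr)/\gamma_j$ to $r$\label{l:r}
  \State for each $v\in A$, append $\bigl(w_{vs}+\ip{g_v}{g_s}\bigr)/\gamma_j$ to $g_v$ and erase $w_{sv}$ from the tree of $v$\label{l:g}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
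\textup{\textsc{PooledGreedy}} is subtraction-free and performs Step~1. In iteration $j$, we have $A=A_j$ after Line~\ref{l:pool}.
\end{theorem}

\begin{proof}
The algorithm starts from non-negative data and contains no subtraction. We claim that at the start of iteration $j$, the sets $A$ and $R$ partition $T^{(j-1)}$, and
\[
  r=g_R^{(j-1)},\qquad
  \rho_v^{(j-1)}<\theta\quad(v\in R),\qquad
  g_v=g_v^{(j-1)},\ \ \sigma_v=w(T^{(j-1)},v)\quad(v\in A).
\]
This holds for $j=1$. If it holds for $j$, then Line~\ref{l:diag} computes $d_v^{(j-1)}$ by Lemma~\ref{lem:id}(3) and $w_{vv}=0$. Line~\ref{l:pool} preserves the claim and leaves $A=A_j$. Thus Lines~\ref{l:stop} and~\ref{l:pick} make the same decision as \textsc{Greedy} and give the required output. Lines~\ref{l:r} and~\ref{l:g} extend the rows correctly by Lemma~\ref{lem:id}(2), applied to $X=R$ and $X=\{v\}$. The erasures update $\sigma_v$, and the rates in $R$ stay below $\theta$ by Lemma~\ref{lem:id}(1). Hence the claim holds for $j+1$.
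\end{proof}

\subsection{Complexity Analysis for PooledGreedy}
The next lemma is our only link to lazy evaluation.

\begin{lemma}\label{lem:lazy}
If $v\in A_j$, then lazy evaluation refreshes $v$ in iteration $j$ or later.
\end{lemma}

\begin{proof}
Suppose not. A state is refreshed in the iteration that selects it, so $v$ is never selected. Its stored rate remains $\rho_v^{(b)}$ for some $b\le j-1$, and $\rho_v^{(b)}\ge\rho_v^{(j-1)}\ge\theta$. This is a contradiction, because lazy evaluation stops only when all stored rates of unselected states are below $\theta$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For every input $(K,\pi,\tmax)$, the subtraction-free algorithm \textup{\textsc{PooledGreedy}} performs Step~1 in time
\begin{equation}\label{eq:main}
  \Ord\Bigl(\moff+\nnz(K)+\sum_{j=1}^{k+1}jc_j\log n\Bigr).
\end{equation}
Its running time is always $\Ord(k^2n+kn\log n+\nnz(K))$, and it is $\Ord(k^3+k^2\log n+\nnz(K))$ if lazy evaluation works best.
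\end{theorem}

\begin{proof}
By Theorem~\ref{thm:correct}, only the running time remains. The initialization and Lines~\ref{l:diag}--\ref{l:stop} of the first iteration take $\Ord(\nnz(K))$ time. So do all the sums $w(R,s)$ together, since each scans a different column. The rest of Lines~\ref{l:pick}--\ref{l:g} in iteration $j$, together with Lines~\ref{l:diag}--\ref{l:stop} in iteration $j+1$, consists of $\Ord(|A_j|)$ operations on vectors of length at most $j$ and $\Ord(|A_j|)$ look-ups and erasures. The total time is therefore
\begin{equation}\label{eq:cost}
  \Ord\Bigl(\nnz(K)+\sum_{j=1}^k|A_j|\,(j+\log n)\Bigr).
\end{equation}
The worst-case bound follows from $|A_j|\le n$. If lazy evaluation works best, it refreshes at most $k+1$ states, so Lemma~\ref{lem:lazy} gives $|A_j|\le k+1$ and the best-case bound follows.

For~\eqref{eq:main}, let $\tau_v$ be the last iteration in which $v\in A_1$ is active. The last refresh of $v$ occurs in iteration $b_v+1$, and $\tau_v\le b_v+1$ by Lemma~\ref{lem:lazy}. Charging $\tau_v$ to this refresh gives
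\[
  \sum_{j=1}^k|A_j|=\sum_{v\in A_1}\tau_v\le\sum_{j=1}^{k+1}jc_j,
\]
and hence also
\[
  \sum_{j=1}^kj|A_j|=\sum_{v\in A_1}\frac{\tau_v(\tau_v+1)}2
  \le\sum_{v\in A_1}\Bigl(\frac{(\tau_v-1)(\tau_v-2)}2+2\tau_v\Bigr)
  \le\moff+2\sum_{j=1}^{k+1}jc_j.
\]
Substituting both inequalities into~\eqref{eq:cost} proves~\eqref{eq:main}.
\end{proof}

Since $\mdiag\ge0$, the bound~\eqref{eq:main} is within~\eqref{eq:known} on every input, however well the relaxing heuristic of~\cite{HIO} performs. The best-case bound matches that of~\cite[Theorems~4.3 and~5.3]{HIO}, and the worst-case bound is within both of the bounds listed there for the case in which lazy evaluation works worst.

\paragraph{Remark.}
The count~\eqref{eq:known} for the two algorithms of~\cite{HIO} themselves can also be read from Lemma~\ref{lem:id}; this tally is theirs. To refresh $u$ in iteration $j$, they apply part (2) to $\{u\}$ and to $T^{(j-1)}\setminus\{u\}$, and then apply part (3). The relaxed version replaces some applications of (2) to the second set by subtractions. By definition, the inner products for the first set have total length $\moff$, and the others have total length $\mdiag$. What remains is $\Theta(\nnz(K))$ initialization and $\Ord(j)$ scalar, heap, and tree operations per refresh. This gives~\eqref{eq:known}.

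\section{Relative Error of a Subtraction}\label{sec:error}
The relaxed algorithm of~\cite{HIO} is justified by an error estimate that we have not used. We record its correct form. Changing all signs if necessary, let $a>b>0$ have approximations $\hat a>\hat b>0$, and put
\[
  e=\max\Bigl\{\frac{|\hat a-a|}{a},\frac{|\hat b-b|}{b}\Bigr\},\qquad
  E=\frac{|(\hat a-\hat b)-(a-b)|}{a-b}.
\]
Theorem~5.1 of~\cite{HIO} asserts that $E\le(1+\varepsilon)e$ whenever $0\le\varepsilon\le e^{-1}-1$ and $\hat b/\hat a\le\varepsilon/(2+\varepsilon)$. This fails for
\[
  (a,b)=(10,5),\qquad(\hat a,\hat b)=(12,4),\qquad\varepsilon=1,
\]
where $e=1/5$ and $\hat b/\hat a=1/3$, but $E=3/5>2/5$. The cause is a sign. With $\hat a=(1+\delta_a)a$ and $\hat b=(1+\delta_b)b$, the error of the difference is $a\delta_a-b\delta_b$, whereas the proof in~\cite{HIO} uses $a\delta_a+b\delta_b$.

\begin{theorem}\label{thm:error}
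Let $\varepsilon>0$ and $\kappa=1+\varepsilon$. If $\kappa e<1$ and $\hat b/\hat a\le\varepsilon/(2+\varepsilon)$, then
\[
  E\le\kappa e+\frac{(\kappa^2-1)e^2}{1-\kappa e}.
\]
The bound is attained for every $\varepsilon>0$ and $e\in[0,1/\kappa)$.
\end{theorem}

\begin{proof}
From $b\le\hat b/(1-e)$ and $a\ge\hat a/(1+e)$, we get
\[
  \frac ba\le\beta:=\frac{(\kappa-1)(1+e)}{(\kappa+1)(1-e)},
\]
and $\beta<1$ because $\kappa e<1$. The standard estimate $E\le e(a+b)/(a-b)$, which is the triangle inequality, now gives
\[
  E\le e\,\frac{1+\beta}{1-\beta}=\frac{e(\kappa-e)}{1-\kappa e}=\kappa e+\frac{(\kappa^2-1)e^2}{1-\kappa e}.
\]
Equality holds for $(a,b)=(1,\beta)$ and $(\hat a,\hat b)=(1+e,(1-e)\beta)$.
\end{proof}

Thus the estimate in~\cite{HIO} is correct to first order in $e$. The correction does not affect the running-time theorems there.

\section{Conclusion}\label{sec:conclusion}
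Pooling the states that fall below the stopping threshold gives a subtraction-free implementation of Step~1 that meets the bounds of~\cite{HIO} on every input and removes their $k^3n$ worst case.

Unlike the lazy algorithms, \textsc{PooledGreedy} uses $\tmax$ throughout, so a finished run cannot simply be continued to a larger end time. It also does not identify the state rejected in iteration $k+1$, which Step~2 does not need. Our comparison concerns operation counts, and we have not measured running times on chemical data.

\end{document}
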